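# How Many Columns Does Distributed Robust PCA Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study robust principal component analysis (RPCA) for a wide $m\times n$ matrix whose columns are held by many clients. Each entry is corrupted independently with a constant probability $s<1/2$, and an adversary chooses the corrupted values. The low-rank part has rank at most $r$ and satisfies only standard incoherence, with $k=\mu r=m^{1-\gamma}$ for a fixed $\gamma>0$. The usual convex relaxation can fail once $k\gg\sqrt m$, however large $n$ is.

For $n$ polynomial in $m$, we give a one-round protocol, based on a semidefinite program of polynomial size, that recovers the matrix exactly from about $\min\{k^2r^{2/\gamma},k^{1+1/\gamma}\}$ columns. For $r=m^{o(1)}$ this is $k^{2+o(1)}$, which is optimal for $s\ge1/3$ under the planted clique conjecture.

Our main lower bound shows that polynomial rank creates a higher barrier. For small $\gamma$ and $r=m^\gamma$, constant-degree tests fail with $k^2r^{2\gamma^{-1/3}}$ columns, and so do polynomially many statistical queries of the corresponding accuracy. This is polynomially more than $m^2$ columns.

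## 1 Introduction

RPCA asks for the decomposition $M=L^*+S^*$ of an observed matrix into a low-rank part and a sparse part. Chu [1] proposed solving it over clients that each hold some columns, and singled out the regime $n\gg m$ as the natural one. This raises a basic question: **can a larger pool of columns make an intractable instance tractable, and how large must the pool be?**

We consider a constant fraction of randomly located errors with arbitrary values. Write $k=\mu r$ for coherence times rank. The closest earlier results are listed below.

- **Convex relaxation.** Principal component pursuit solves
$$\min_{L,S}\ \|L\|_*+\lambda\|S\|_1\quad\text{s.t. } L+S=M.\tag{1}$$
The objective in [1] is a smoothed and factorized form of (1). The recovery guarantee [2] also assumes *joint* incoherence, a bound on $\|UV^T\|_\infty$. Without that assumption it covers $k\lesssim\sqrt m/\log n$.
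- **Nonconvex methods.** The guarantee of [3] allows a corrupted fraction $O(1/k)$. The recent local analysis of [4] needs $r\lesssim\sqrt{m/\mu}/\log n$.
- **Hardness.** For square matrices, Chen [5] showed that $k\ge m^{1/2+\epsilon}$ is as hard as planted clique.
- **Unbalanced bicliques.** Buhai, Kothari and Steurer [6] used higher moments to certify that a random bipartite graph has no $n^\epsilon\times\tilde O(\sqrt n)$ biclique. Such a biclique is a rank-one pattern of the kind we must exclude.

We prove two main results.

1. We give an exact algorithm for every $s<1/2$ and every rank, with no joint incoherence or conditioning assumption, given enough columns (Theorem 1). At subpolynomial rank it reaches the planted clique threshold $n=k^{2+o(1)}$ for every $k=m^{1-\gamma}$ (Theorem 2).
2. At polynomial rank, that threshold cannot be reached by statistical queries or constant-degree tests (Theorem 3). For these methods, no bound $k^2r^{C}$ with a fixed $C$ suffices for all $\gamma$. The hard instances use exactly low-rank matrices whose supports contain no large rectangle.

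The lower bounds are conditional or hold in restricted models. At rank $r=m^\gamma$ our exponents of $r$, namely $2\gamma^{-1/3}$ and $2/\gamma$, do not match.

Several techniques are borrowed. We turn an identifiability proof into an algorithm as in [7, 8]. Sampling columns and then decoding by $\ell_1$ regression appears in [9]. Cancelling low moments to hide a signal comes from [10, 11]. We also use the moment criterion of [12] and the blockwise-density argument of [13].

Section 2 gives the problem and the algorithm, and Section 3 states the guarantees. Complete proofs are in Appendix B.

## 2 Distributed RPCA with Arbitrary Corruption Values

### 2.1 Problem Definition

Let $1\le r\le k\le m\le n$. The columns of $M\in\mathbb R^{m\times n}$ are split arbitrarily among $E$ clients. Each client wants its own columns of $L^*$. The parameters $r,k,s$ are known.

**Incoherence.** We call $L^*$ *$(r,k)$-incoherent* if its rank is at most $r$ and the orthogonal projectors $P^*,R^*$ onto its column and row spaces satisfy
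$$P^*_{ii}\le k/m,\qquad R^*_{jj}\le k/n .$$

**Corruption.** The indicators $\delta^*_{ij}$ are independent Bernoulli$(s)$ variables, independent of $L^*$, with $0<s<1/2$. If $\delta^*_{ij}=0$, then $M_{ij}=L^*_{ij}$. Otherwise $M_{ij}$ is arbitrary. It may depend on $L^*$ and on all of $\delta^*$, and it may equal $L^*_{ij}$.

**Computation.** As is customary for (1), we count a semidefinite or linear program of polynomial size as solved exactly in polynomial time.

### 2.2 Distributed RPCA algorithm via moment constraints

The server collects $N$ columns, forming a matrix $\bar M$. It looks for a decomposition whose error *pattern* has the low moments of a random pattern. Fix an integer $t\ge1$ and put
$$\alpha=\frac km,\qquad \theta=\frac{2k}N,\qquad \eta=\frac{1-2s}{48}.$$
The unknowns are $L,\delta\in\mathbb R^{m\times N}$ and square matrices $P,R$. Write $\xi_{ij}=\delta_{ij}-s$ and $\mathcal TZ=PZ+(I-P)ZR$. A single subscript on a matrix selects a column, and $\circ$ is the entrywise product. Let $b\in\{0,1\}^m$ have independent Bernoulli$(s)$ entries. The system $\mathcal A$ has five groups of constraints.

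- **(A1)** $P=P^T=P^2$, $R=R^T=R^2$, $L=PL=LR$, $\operatorname{tr}P\le r$, $P_{ii}\le\alpha$ and $R_{jj}\le\theta$.
- **(A2)** $\delta_{ij}^2=\delta_{ij}$ and $(1-\delta_{ij})(\bar M_{ij}-L_{ij})=0$.
- **(A3)** $\langle\xi,\mathcal TZ\circ\mathcal TZ\rangle\le\eta\|Z\|_F^2$ for all $Z\in\mathbb R^{m\times N}$.
- **(A4)** $\sum_j\langle\xi_j,ZRe_j\rangle^2\le(\eta^2/\alpha)\|Z\|_F^2$ for all $Z\in\mathbb R^{m\times N}$.
- **(A5)** If $k^2r^{2t-1}\le k^{t+1}$, then for all $i_1,\dots,i_{2t}$,
$$\Big(\sum_j\prod_{a=1}^{2t}\xi_{i_aj}-N\,\mathbb E\prod_{a=1}^{2t}(b_{i_a}-s)\Big)^2\le C_1N\log n.\tag{2}$$
Otherwise, for all multilinear polynomials $f$ of degree at most $t$,
$$\sum_jf(\delta_j)^2\le C_1(N+m^t\log n)\,\mathbb Ef(b)^2.\tag{3}$$

Here $C_1=C_1(s,t)$ is a sufficiently large constant. Each inequality above says that a matrix with polynomial entries is positive semidefinite. We encode it by equating that matrix to $XX^T$ for a new matrix of variables $X$. Thus $\mathcal A$ is a finite system of polynomial equations.

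> **Algorithm 1: Distributed RPCA via moment constraints**
>
> 1. The server draws a uniformly random set $J$ of $N$ column indices. The owners upload these columns.
> 2. The server finds a pseudo-expectation $\tilde{\mathbb E}$ for $\mathcal A$ of degree $O(t)$ (Definition 2).
> 3. The server broadcasts a basis $U$ of the column space of $\tilde{\mathbb E}L$.
> 4. For each of its columns $M_j$, a client outputs $Uv_j$, where $v_j\in\arg\min_v\|M_j-Uv\|_1$.

## 3 Theoretical Analysis

### 3.1 Preliminaries

**Definition 1 (Sum-of-squares inequality).** We write $f\preceq g$ if $g-f$ is a sum of squares plus a polynomial combination of the constraint equations, with all terms of degree $O(t)$.

**Definition 2 (Pseudo-expectation).** A pseudo-expectation of degree $d$ is a linear functional on polynomials of degree at most $d$. It maps $1$ to $1$, is nonnegative on squares, and vanishes on multiples of the constraint equations.

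Finding one is a semidefinite program. If its degree is a large enough multiple of $t$, then $f\preceq g$ implies $\tilde{\mathbb E}f\le\tilde{\mathbb E}g$.

### 3.2 Recovery Analysis

**Assumption 1.** The matrix $L^*$ is $(r,k)$-incoherent. For a sufficiently large $C=C(s,t)$,
$$m\ge Ck\log n,\qquad m^t\ge Ck^{t+1},\qquad n\ge N:=\big\lceil C\log n\cdot\min\{k^2r^{2t-1},\,k^{t+1}\}\big\rceil .$$

The next four lemmas hold under this assumption. Let $\bar L$ denote the columns of $L^*$ indexed by $J$.

**Lemma 1.** With probability at least $1-n^{-11}$, the matrix $\bar L$ has the same column space as $L^*$, and $\mathcal A$ has a solution with $L=\bar L$.

Now take two copies $(L,P,R,\delta)$ and $(L',P',R',\delta')$ of the variables, each subject to $\mathcal A$. Define
$$W=[\,P\ \ (I-P)P'\,]\in\mathbb R^{m\times2m},\qquad Q=WW^T,\qquad D_j=\operatorname{diag}(\xi_j).$$

**Lemma 2.** For a vector $x$ of indeterminates,
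$$\sum_j\|W^T(D_jQ)^{t-1}D_jx\|^2\preceq\frac{\eta^{2t}}{\theta}\|x\|^2 .$$

**Lemma 3.** $\|L'-L\|_F^2\preceq0$.

**Lemma 4.** With probability at least $1-n^{-11}$, every $j\le n$ and every $x$ in the column space of $L^*$ satisfy $\sum_i\delta^*_{ij}|x_i|\le(s+\eta)\|x\|_1$.

**Theorem 1.** Fix $s\in(0,1/2)$ and $t\ge1$, and let Assumption 1 hold. With probability at least $1-n^{-10}$ over $\delta^*$ and $J$, Algorithm 1 returns every column of $L^*$ exactly, for every choice of the corrupted values.

*Proof Sketch.* The difference of two solutions is supported on the union of their error patterns. The moment constraints certify that each pattern carries less than half of its squared norm, so the difference vanishes. This argument is a sum-of-squares proof, so it also applies to $\tilde{\mathbb E}$. Lemma 4 then makes the local decoding exact.

### 3.3 Threshold Analysis

We first note that more columns do not take (1) beyond $k\asymp\sqrt m$.

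**Proposition 1.** Suppose $k^2>8m/s$. For every $n\ge m$ there is a $(1,k)$-incoherent $L^*$ such that, with probability at least $1-e^{-sn/8}$, the pair $(L^*,\delta^*)$ does not solve (1) for $M=L^*+\delta^*$ and any $\lambda>0$.

The *planted clique conjecture* states that, for fixed $c>0$, no polynomial-time test detects with constant advantage a clique of size at most $v^{1/2-c}$ planted in $G(v,1/2)$.

**Theorem 2.** Fix $s\in(0,1/2)$, $\gamma\in(0,1)$ and $\epsilon\in(0,1)$. Let $k=m^{1-\gamma}$ and $m\le n\le m^{O(1)}$, with $m$ large.

- **(a)** If $n\ge m^\epsilon\min\{k^2r^{2/\gamma},k^{1+1/\gamma}\}$, every $(r,k)$-incoherent matrix is recovered exactly in polynomial time, with probability at least $1-n^{-10}$. For $r=m^{o(1)}$, it suffices that $n\ge k^{2+\epsilon}$.
- **(b)** Suppose $s\ge1/3$ and $n\le k^{2-\epsilon}$. Under the planted clique conjecture, no polynomial-time algorithm recovers all $(1,k)$-incoherent matrices with probability $2/3$.

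Part (b) is Chen's reduction [5] applied to a rectangle. One might expect $k^2$ to be the threshold at every rank. We show that it is not, in two standard models.

**Aggregation protocols.** Suppose the columns are independent with law $\mathcal D$. The server adaptively chooses functions $f:\mathbb R^m\to[-1,1]$ and receives $\mathbb E_{\mathcal D}f$ up to an arbitrary error of at most $\tau$. This is the statistical query model [14]. It idealizes gradient averaging, such as the algorithm of [1] with one local step. Averaging over $n$ columns corresponds to $\tau\approx n^{-1/2}$.

**Constant-degree tests.** A statistic has *degree $q$* if it is a sum of arbitrary functions of at most $q$ columns each. This includes all polynomials of degree $q$ in the entries.

The construction starts from a low-rank matrix whose zeros meet every large rectangle, in the spirit of the Frankl–Rödl theorem [15]. Given a large integer $\Delta$, let $K=400(\Delta+1)^2$, and let $B$ be the power of two in $[K^{10},2K^{10})$. Let $g$ be the $B\times B$ Sylvester–Hadamard matrix. On $\mathcal X=[B]^K$ define
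$$\Gamma(x,y)=\sum_{a=1}^Kg(x_a,y_a).$$

**Lemma 5.** There is an absolute $c_0>0$ such that the following holds for large $\Delta$. If $Y\subseteq\mathcal X$ has density at least $B^{-\Delta}$, then all but a $B^{-\Delta}$ fraction of $x\in\mathcal X$ satisfy
$$\Pr_{y\in Y}[\Gamma(x,y)=0]\ge c_0/\Delta.$$

**Lemma 6.** Fix a large $\Delta$. There is $h=O(\Delta^2\log\Delta)$ such that, for all large $r$ and $w=\lceil2r^2\rceil$, some random vector $z\in\mathbb R^w$ has these properties.

1. Every set $O$ of at least $h$ coordinates satisfies $\Pr[O\subseteq\operatorname{supp}z]\le r^{-0.4\Delta}$.
2. The nonzero entries of $z$ lie in a fixed set $\Sigma$ of size $(\log r)^{O_\Delta(1)}$.
3. A matrix of $n_1\ge r^2$ independent copies of $z$ has, with probability $1-o(1)$, rank between $1$ and $r$. On the same event, its column and row projectors have diagonals at most $1/r$ and $2r/n_1$, respectively.

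**Theorem 3.** There is an absolute $\gamma_0>0$ such that the following holds. Fix $s\in(0,1/2)$ and $\gamma\in(0,\gamma_0]$. For large $m$ put
$$r=m^\gamma,\qquad k=m^{1-\gamma},\qquad \tau=k^{-1}r^{-\gamma^{-1/3}}.$$
There are column laws $\mathcal D_0$ and $\{\mathcal D_\phi\}$ that obey the corruption model of Section 2.1. Under $\mathcal D_0$ we have $L^*=0$. Under each $\mathcal D_\phi$ and for any $n\ge m$, the matrix $L^*$ is nonzero and $(r,k)$-incoherent with probability $1-o(1)$. Moreover:

- **(a)** An aggregation protocol of accuracy $\tau$ needs $m^{\omega(1)}$ queries to distinguish $\mathcal D_0$ from all $\mathcal D_\phi$ with probability $2/3$.
- **(b)** Let $n\le\tau^{-2}=k^2r^{2\gamma^{-1/3}}$ and fix $q$. Every statistic $F$ of degree $q$ satisfies
$$\big|\mathbb E_\phi\mathbb E_{\mathcal D_\phi^n}F-\mathbb E_{\mathcal D_0^n}F\big|\le O(1/r)\sqrt{\operatorname{Var}_{\mathcal D_0^n}F},$$
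where $\phi$ is uniformly random.

*Proof Sketch.* A small fraction of the columns carry a copy of $z$ on a secret set of rows. The adversary uses the other columns to cancel every correlation among fewer than $h$ rows. By Lemma 6, all remaining correlations are tiny. Detection would have to combine many of them, which requires knowing the secret rows.

**Remark.** Taking $\gamma=\gamma_0$ gives $\tau^{-2}=m^{2+c}$ for an absolute $c>0$. The class of $(r,k)$-incoherent matrices grows with $r$ and $k$. So $m^{2+c}$ columns are insufficient in these models whenever $r\ge m^{\gamma_0}$ and $k\ge m^{1-\gamma_0}$. The reduction in Theorem 2(b) gives no obstruction once $n\ge m^2$.

### 3.4 Complexity Analysis

**Computation cost.** The server solves one semidefinite program of size $(mN)^{O(t^2)}$. Each client solves one linear program of size $O(mr)$ per column. The exponent is large, and we do not claim that the algorithm is practical.

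**Communication cost.** There is one round. The clients upload $mN$ numbers in total, and each downloads at most $mr$. The cost $mN+Emr$ depends on $n$ only through $\log n$. A client that owns no sampled column sends nothing.

## 4 Conclusions

Pooling columns changes which RPCA instances can be solved efficiently, even when the corrupted values are adversarial. For $k=m^{1-\gamma}$ and subpolynomial rank, $k^{2+o(1)}$ columns suffice. For $s\ge1/3$ they are also necessary under the planted clique conjecture. At polynomial rank and small $\gamma$, aggregation protocols and constant-degree tests need polynomially more.

Theorem 3 does not cover all polynomial-time algorithms, and the exact exponent at polynomial rank remains open. In particular, we do not know whether one fixed power of $m$ suffices for every rank $m^{1-\gamma}$.

## A Omitted Preliminaries

**Matrix Chernoff [16].** Let $X$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $v$. Let $\mu_-,\mu_+$ be the extreme eigenvalues of $\mathbb EX$. Then
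$$\Pr[\lambda_{\min}(X)\le\mu_-/2]\le de^{-\mu_-/(8v)},\qquad \Pr[\lambda_{\max}(X)\ge u]\le d\,2^{-u/v}\quad(u\ge6\mu_+).$$
The first bound also holds for sampling without replacement [17].

**Matrix Bernstein [16].** Let $X_i$ be independent centered symmetric $d\times d$ matrices with $\|X_i\|\le v$ and $\|\sum\mathbb EX_i^2\|\le v$. Then $\Pr[\lambda_{\max}(\sum X_i)\ge u]\le de^{-u^2/(4v)}$ for $0<u\le1$.

**Contraction [18, Theorem 4.12].** Let $\varepsilon_i$ be independent uniform signs, and let $\varphi_i$ be $1$-Lipschitz with $\varphi_i(0)=0$. For convex increasing $\Phi\ge0$ and suprema over a bounded set,
$$\mathbb E\Phi\Big(\tfrac12\sup_x\Big|\sum\varepsilon_i\varphi_i(x_i)\Big|\Big)\le\mathbb E\Phi\Big(\sup_x\Big|\sum\varepsilon_ix_i\Big|\Big).$$

**Rules for $\preceq$.** These inequalities can be added, chained and multiplied by sums of squares. Polynomials of bounded degree can be substituted for free indeterminates. Cauchy–Schwarz holds, as does $2\langle x,y\rangle\preceq c\|x\|^2+c^{-1}\|y\|^2$ for a number $c>0$. Projectors contract, since $\|x\|^2-\|Px\|^2=\|(I-P)x\|^2$ modulo (A1). Every nonnegative univariate polynomial is a sum of squares.

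## B Proofs

### B.1 Deferred Proofs of Lemmas

**Lemma 1.**

*Proof.* Let $V$ be an orthonormal basis of the row space of $L^*$, and let $V_J$ be its sampled rows. Matrix Chernoff gives $\lambda_{\min}(V_J^TV_J)\ge N/(2n)$, except with probability $re^{-N/(8k)}$. On this event $\bar L$ has column projector $P=P^*$, and its row projector $R$ satisfies $R_{jj}\le(k/n)(2n/N)=\theta$.

Fix such a $J$, and let $\delta$ be the sampled part of $\delta^*$. Then (A1) and (A2) hold. Assumption 1 makes $\alpha\log n$ and $k\theta\log n$ as small as we wish.

For (A3), the quadratic form is $\sum_{ij}\xi_{ij}\langle\mathcal T(e_ie_j^T),Z\rangle^2$. The map $\mathcal T$ is an orthogonal projector, and $\|\mathcal T(e_ie_j^T)\|_F^2\le\alpha+\theta$. Matrix Bernstein applies with $v=\alpha+\theta$ and $u=\eta$.

For (A4), the vectors $\xi_j\otimes Re_j$ are independent with squared norm at most $m\theta$. Their second-moment matrices sum to $s(1-s)I\otimes R$. By matrix Chernoff, the form has norm $O(1+m\theta\log n)$. This is at most $\eta^2/\alpha$, because $\alpha m=k$.

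Condition (2) follows from Hoeffding's inequality and a union bound over $m^{2t}$ tuples. For (3), evaluate the orthonormal Fourier basis of degree at most $t$ at $\delta_j$. The resulting vector has identity second moment and squared norm $O_{s,t}(m^t)$, so matrix Chernoff applies.

Choosing $C_1$ first and then $C$ makes the total failure probability at most $n^{-11}$. ∎

**Lemma 2.**

*Proof.* Since $I-Q=(I-P)(I-P')(I-P)$, the map $W^T$ contracts norms. So does $W$, because its two blocks are contractions with orthogonal ranges. Also
$$Q_{ii}=\|W^Te_i\|^2\preceq P_{ii}+2P'_{ii}+2P_{ii}\preceq5\alpha,\qquad \|Q\|_F^2\preceq\operatorname{tr}Q\preceq2r.\tag{4}$$

*Step 1: the population bound.* Put $D=\operatorname{diag}(b-s)$ and $g_d(b)=W^T(DQ)^{d-1}Dx$. This vector has degree at most $d$ in $b$. An expectation over $b$ is a finite convex combination, so it preserves $\preceq$. First,
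$$\mathbb E\|g_1\|^2=s(1-s)\sum_iQ_{ii}x_i^2\preceq5\alpha\|x\|^2.$$

Let $f=Wg_d$, so that $g_{d+1}=W^TDf$. Let $\mathbb E_i$ average over $b_i$. Split $f_i=f_i^0+f_i^1$, where $f_i^0=\mathbb E_if_i$.

The Fourier expansion of $u_i=(b_i-s)f_i^0W^Te_i$ uses only sets that contain $i$ and have size at most $d+1$. Each set therefore occurs for at most $d+1$ indices $i$. Cauchy–Schwarz and (4) give
$$\mathbb E\|W^TDf^0\|^2\preceq(d+1)\sum_i\mathbb E\|u_i\|^2\preceq5(d+1)\alpha\,\mathbb E\|g_d\|^2.$$
Next, $f_i^1=\langle W^Te_i,g_d-\mathbb E_ig_d\rangle$. Hence
$$\mathbb E\|W^TDf^1\|^2\preceq\sum_i\mathbb E(f_i^1)^2\preceq5\alpha\sum_i\mathbb E\|g_d-\mathbb E_ig_d\|^2\preceq5d\alpha\,\mathbb E\|g_d\|^2,$$
where the last step uses the degree bound on $g_d$. Thus $\mathbb E\|g_{d+1}\|^2\preceq10(2d+1)\alpha\,\mathbb E\|g_d\|^2$. By induction,
$$\mathbb E\|g_t(b)\|^2\preceq(20t\alpha)^t\|x\|^2.\tag{5}$$

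*Step 2: the case of constraint (3).* Applying (3) to each coordinate of $g_t$ gives
$$\theta\sum_j\|g_t(\delta_j)\|^2\preceq2C_1(20t)^t\Big(\frac{k^{t+1}}{m^t}+\frac{k^{t+1}\log n}{N}\Big)\|x\|^2.$$
By Assumption 1, the coefficient is at most $\eta^{2t}$.

*Step 3: the case of constraint (2).* Let $T_{i_1\dots i_{2t}}$ be the expression squared in (2). Since $\|g_t\|^2=x^TD(QD)^{2t-1}x$,
$$\sum_j\|g_t(\delta_j)\|^2-N\,\mathbb E\|g_t(b)\|^2=x^TAx,$$
where
$$A_{i_1i_{2t}}=\sum_{i_2,\dots,i_{2t-1}}T_{i_1\dots i_{2t}}\prod_{a=1}^{2t-1}Q_{i_ai_{a+1}}.$$
Apply Cauchy–Schwarz to this sum. Place $T$ and the $t$ factors with odd $a$ on one side, and the $t-1$ factors with even $a$ on the other. Summing over $i_1,i_{2t}$ yields
$$\|A\|_F^2\preceq C_1N\log n\,\|Q\|_F^{2(2t-1)}\preceq\sigma^2,\qquad \sigma^2:=C_1N(2r)^{2t-1}\log n.$$
Consequently $x^TAx\preceq\frac\sigma2\|x\|^2+\frac1{2\sigma}\|Ax\|^2\preceq\sigma\|x\|^2$. Assumption 1 gives $\theta N(20t\alpha)^t+\theta\sigma\le\eta^{2t}$. Together with (5), this proves the lemma. ∎

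**Lemma 3.**

*Proof.* Write $H=L'-L=PH+Z+G$, where
$$Z=(I-P)HR,\qquad G=(I-P)H(I-R).$$
Then $\mathcal TH=PH+Z$.

*Step 1: two descriptions of $G$.* By (A1), $H(I-R)=P'H(I-R)$ and $(I-P)H=(I-P)HR'$. Therefore
$$G_j=Wh_j\ \text{ with }\ h_j=\begin{pmatrix}0\\H(I-R)e_j\end{pmatrix},\qquad G_j=(I-P)H\rho_j\ \text{ with }\ \rho_j=R'(I-R)e_j.$$
Here $\sum_j\|h_j\|^2\preceq\|H\|_F^2$ and $\|\rho_j\|^2\preceq2R'_{jj}+2R_{jj}\preceq4\theta$.

Put $F_j=W^TD_jW$ and $A_j=W^T(D_jQ)^{t-1}D_j$. The first description gives $F_j^th_j=A_jG_j$. Now use the second description, Cauchy–Schwarz, and Lemma 2 on each column of $(I-P)H$:
$$\sum_j\|F_j^th_j\|^2\preceq4\theta\sum_j\|A_j(I-P)H\|_F^2\preceq4\eta^{2t}\|H\|_F^2.$$
The polynomial $\eta^2+\eta^{2-2t}u^{2t}-u^2$ is nonnegative, so it is a sum of squares. Substitute the symmetric matrix $F_j$ for $u$ and evaluate the quadratic form at $h_j$. Summing over $j$ gives
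$$\sum_j\|W^TD_jG_j\|^2=\sum_j\|F_jh_j\|^2\preceq5\eta^2\|H\|_F^2.\tag{6}$$

*Step 2: the energy on one pattern.* Expand
$$\langle\xi,H\circ H\rangle=\langle\xi,\mathcal TH\circ\mathcal TH\rangle+\langle\xi,(2PH+G)\circ G\rangle+2\langle\xi,Z\circ G\rangle.$$
The first term is $\preceq\eta\|H\|_F^2$ by (A3).

For the second term, $(2PH+G)_j=Wy_j$, where $y_j$ stacks $2H_j$ and $H(I-R)e_j$. Since $\sum_j\|y_j\|^2\preceq5\|H\|_F^2$, inequality (6) gives
$$\sum_j\langle y_j,W^TD_jG_j\rangle\preceq5\eta\|H\|_F^2.$$

For the third term, note that $Z=ZR$. Apply (A4) to $\operatorname{diag}(We_a)Z$ for each $a\le2m$, and sum. With (4), this gives
$$\sum_j\|W^TD_jZ_j\|^2\preceq\frac{\eta^2}\alpha\sum_iQ_{ii}\|e_i^TZ\|^2\preceq5\eta^2\|H\|_F^2.$$
Hence $2\sum_j\langle W^TD_jZ_j,h_j\rangle\preceq6\eta\|H\|_F^2$.

Altogether $\langle\xi,H\circ H\rangle\preceq12\eta\|H\|_F^2$. Exchanging the two copies gives the same bound for $\xi'$.

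*Step 3: conclusion.* By (A2), $(1-\delta_{ij})(1-\delta'_{ij})H_{ij}=0$. Therefore
$$H_{ij}^2=(\delta_{ij}+\delta'_{ij})H_{ij}^2-(\delta_{ij}\delta'_{ij}H_{ij})^2.$$
Summing gives $\|H\|_F^2\preceq(2s+24\eta)\|H\|_F^2$. Since $2s+24\eta=s+\frac12<1$, the lemma follows. ∎

**Lemma 4.**

*Proof.* Fix $j$. Let $X=\sup_x\sum_i(\delta^*_{ij}-s)|x_i|$, where $x$ ranges over $x=P^*x$ with $\|x\|_1\le1$. Such $x$ satisfy $|\langle\varepsilon,x\rangle|\le\|P^*\varepsilon\|_\infty$. Symmetrization, followed by contraction with $\varphi_i(u)=\delta^*_{ij}|u|$, gives for $v>0$
$$\mathbb Ee^{vX}\le\mathbb Ee^{4v\|P^*\varepsilon\|_\infty}\le2m\,e^{8v^2\alpha}.$$
Thus $\Pr[X>\eta]\le2m\,e^{-\eta^2/(32\alpha)}$. A union bound over $j$ finishes the proof. ∎

**Lemma 5.**

*Proof.* Call a nonempty subset of $\mathcal X$ *structured* if two conditions hold:

- It is constant on a set $I$ of at most $10(\Delta+1)$ coordinates.
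- For each nonempty $S$ disjoint from $I$, every value on $S$ has frequency at most $B^{-0.9|S|}$.

Every set of density at least $B^{-\Delta-1}$ contains a structured subset. Indeed, choose a maximal $I$ on which some value has frequency at least $B^{-0.9|I|}$, and keep the points with that value. Maximality gives the second condition. The inequality $B^{-\Delta-1-0.9|I|}\le B^{-|I|}$ gives the first. By repeated removal, disjoint structured sets cover at least half of $Y$.

Suppose the exceptional points $x$ have density at least $B^{-\Delta}$. They then contain a structured set $X'$. It suffices to show that $\Gamma$ vanishes on an $\Omega(1/\Delta)$ fraction of $X'\times Y'$ for every structured $Y'$. For small $c_0$, averaging over the pieces of $Y$ then contradicts the choice of $X'$.

Let $I$ be the union of the two sets of fixed coordinates, so $|I|\le\sqrt K$. Each coordinate in $I$ is fixed on at least one side. On $X'\times Y'$ we can therefore write
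$$\Gamma(x,y)=u(x)+v(y)+\sum_{a\notin I}\zeta_a,\qquad\zeta_a=g(x_a,y_a).$$
Here $u,v$ are integer-valued, $|u|+|v|\le|I|$, and $u+v\equiv|I|\pmod2$.

There are at most $9K$ pairs of values $(c,c')$ of $(u,v)$. For each pair, expand $\mathbf 1\{\sum_{a\notin I}\zeta_a=-c-c'\}$ in monomials of $\zeta$. Every coefficient has absolute value at most $1$. The constant coefficient is a binomial probability. It is $\Omega(K^{-1/2})$, because $K$ is even and $|c+c'|\le\sqrt K$.

For nonempty $S$,
$$\mathbb E\Big[\mathbf 1\{u=c\}\mathbf 1\{v=c'\}\prod_{a\in S}\zeta_a\Big]=p^Tg^{\otimes|S|}p',$$
where $p,p'$ are subprobability vectors with entries at most $B^{-0.9|S|}$. Since $\|g\|=\sqrt B$, this has absolute value at most $B^{-0.4|S|}$. The nonconstant terms therefore total at most
$$9K\big((1+K^{-4})^K-1\big)\le18K^{-2}.$$
So the fraction of zeros is $\Omega(K^{-1/2})=\Omega(1/\Delta)$. ∎

**Lemma 6.**

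*Proof.* Choose an even $h=O(\Delta^2\log\Delta)$ with $(1-c_0/\Delta)^{h/2}<B^{-\Delta}$. Let $\ell=\lfloor\log r/\log(KB)\rfloor$. Since $KB\le B^{1.1}$, we have $B^\ell\ge r^{0.8}$ for large $r$.

Draw independent uniform labels $x^{i,a}\in\mathcal X$ for $i\le w$ and $a\le\ell$. We will fix a good choice of these labels. For independent uniform $y^1,\dots,y^\ell\in\mathcal X$, set
$$z_i=\prod_{a=1}^\ell\Gamma(x^{i,a},y^a).$$

*Property 1.* Fix $a$ and a set of $h$ rows. Reveal their labels one at a time, and track the set $Y$ of points at which all revealed values of $\Gamma$ are nonzero. Call a step *bad* if the current $Y$ has density at least $B^{-\Delta}$ and the new label is exceptional in Lemma 5. Each step is bad with conditional probability at most $B^{-\Delta}$.

If the final density is at least $B^{-\Delta}$, then every step that was not bad multiplied the density by at most $1-c_0/\Delta$. So at least $h/2$ steps were bad. This has probability at most $2^hB^{-\Delta h/2}$. The probability that it happens for at least $\ell/2$ values of $a$ is at most
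$$2^\ell\big(2^hB^{-\Delta h/2}\big)^{\ell/2}\le B^{-\Delta h\ell/5}\le r^{-0.16\Delta h}.$$
There are at most $(3r^2)^h$ sets of $h$ rows. For large $\Delta$, the labels therefore have the following property with probability $1-o(1)$: every such set $O$ satisfies
$$\Pr_y[O\subseteq\operatorname{supp}z]\le B^{-\Delta\ell/2}\le r^{-0.4\Delta}.$$
Larger sets inherit this bound.

*Property 2.* A product of $\ell$ nonzero integers from $[-K,K]$ takes at most $(\ell+1)^{2K}$ values.

*Property 3.* Identify $[B]$ with a vector space over $\mathbb F_2$. In each argument, $\Gamma$ lies in the span of at most $KB$ characters. Hence the matrix of copies of $z$ equals $\Phi_xA\Phi_y^T$. Here $A$ is a fixed nonzero $\rho\times\rho$ matrix with $\rho\le(KB)^\ell\le r$. The rows of $\Phi_x$ and $\Phi_y$ list $\rho$ distinct characters of $\mathcal X^\ell$ at the row and column labels.

These rows have identity second moment and squared norm $\rho$. By matrix Chernoff, each of the bounds
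$$\lambda_{\min}(\Phi_x^T\Phi_x)\ge w/2,\qquad\lambda_{\min}(\Phi_y^T\Phi_y)\ge n_1/2$$
holds with probability $1-o(1)$. Fix row labels that satisfy the first bound and Property 1. When the second bound holds, both factors have full column rank, so the product is nonzero. Its column and row spaces lie in the ranges of $\Phi_x$ and $\Phi_y$. The projectors onto those ranges have diagonals at most $2\rho/w\le1/r$ and $2\rho/n_1\le 2r/n_1$. ∎

### B.2 Proof for Theorem 1

Work on the events of Lemmas 1 and 4, which do not depend on the corrupted values. Evaluation at the solution from Lemma 1 is a pseudo-expectation, so Step 2 is feasible.

Substitute that solution for one copy of the variables in Lemma 3. Every feasible $\tilde{\mathbb E}$ then satisfies
$$\|\tilde{\mathbb E}L-\bar L\|_F^2\le\tilde{\mathbb E}\|L-\bar L\|_F^2\le0.$$
Thus $U$ spans the column space of $L^*$. For any nonzero $x$ in this space, Lemma 4 gives
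$$\|M_j-L^*_j-x\|_1-\|M_j-L^*_j\|_1\ge\|x\|_1-2\sum_i\delta^*_{ij}|x_i|>0.$$
So Step 4 returns $L_j^*$. ∎

### B.3 Proofs for Proposition 1 and Theorem 2

*Proposition 1.* Take $L^*=\mathbf 1_I\mathbf 1_J^T$ with $|I|=\lceil m/k\rceil$ and $|J|=\lceil n/k\rceil$. Optimality requires a matrix $Y\in\partial\|L^*\|_*\cap\lambda\,\partial\|\delta^*\|_1$. Then
$$\sqrt{|I||J|}=\langle Y,L^*\rangle\le\lambda|I||J|,$$
so $\lambda\ge k/(2\sqrt{mn})$. With the stated probability, the first row has at least $sn/2$ corruptions. At each of them $Y_{1j}=\lambda$. Since $\|Y\|\le1$, we get $\lambda^2sn/2\le1$. The two bounds force $k^2\le8m/s$. ∎

*Theorem 2(a).* Take $t=\lfloor1/\gamma\rfloor$. Then $(1-\gamma)(t+1)<t$, so Assumption 1 holds for large $m$, and Theorem 1 applies. ∎

*Theorem 2(b).* Take a graph on $2n$ vertices with a planted clique of size $\lceil8n/k\rceil\le n^{1/2-\Omega(1)}$. Use its first $m$ vertices as rows and its last $n$ vertices as columns. Keep each edge independently with probability $2/3$, and call the resulting $0/1$ matrix $M$.

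Let $I,J$ be the clique's rows and columns. With probability $1-o(1)$, we have $|I|\ge m/k$ and $|J|\ge n/k$, so $L^*=\mathbf 1_I\mathbf 1_J^T$ is $(1,k)$-incoherent. Each entry of $M$ differs from $L^*$ independently with probability $1/3\le s$. Adding independent indicators extends this pattern to a Bernoulli$(s)$ pattern.

Recovering $L^*$ reveals a clique $J$ of size $n^{\Omega(1)}$. With high probability $G(2n,1/2)$ has no such clique, so this detects the planted one. ∎

### B.4 Proof for Theorem 3

*Step 1: parameters.* Take $\Delta=\lceil\gamma^{-0.4}\rceil$, and let $z,h,w,\Sigma$ come from Lemma 6. Put
$$\pi=4r/k,\qquad a=r^{-0.4\Delta},\qquad\kappa=2|\Sigma|/s=m^{o(1)}.$$
Choose $\gamma_0$ so small that, for all $\gamma\le\gamma_0$, Lemma 6 applies, $\gamma h\le1/10$, and $0.4\Delta\ge\gamma^{-1/3}+3$. For large $m$,
$$\pi(w\kappa)^h\le1/4,\qquad \pi a\le\tau/r,\qquad w^2\le\sqrt m.\tag{7}$$

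*Step 2: the laws.* Let $\nu$ give mass $1/\kappa$ to each element of $\Sigma$ and mass $1-s/2$ to $0$. Set $\mathcal D_0=\nu^{\otimes m}$, with $L^*=0$. All densities and inner products below refer to $\mathcal D_0$.

For an injection $\phi:[w]\to[m]$, place $z$ on the rows $\phi([w])$ and put zeros elsewhere. Under $\mathcal D_\phi$, a column is *active* with probability $\pi$. Its low-rank part is then a fresh copy of $z$. The observed entry equals $z_i$ where $z_i\ne0$, and is drawn independently from $\nu$ elsewhere. The density of an active column is
$$\Lambda(x)=\mathbb E_z\prod_{i\in\operatorname{supp}z}\kappa\mathbf 1\{x_i=z_i\}=\sum_{O\subseteq\phi([w])}\Lambda_O(x),$$
where
$$\Lambda_O(x)=\mathbb E_z\Big[\mathbf 1\{O\subseteq\operatorname{supp}z\}\prod_{i\in O}\big(\kappa\mathbf 1\{x_i=z_i\}-1\big)\Big].$$

Each $\Lambda_O$ depends only on the coordinates in $O$ and has mean zero in each of them. Components belonging to different sets are therefore orthogonal, even for different $\phi$. Moreover,
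$$\|\Lambda_O\|_\infty\le\kappa^{|O|},\qquad\|\Lambda_O\|_2\le a\,\kappa^{|O|/2}\ \text{ if }|O|\ge h.\tag{8}$$

An *inactive* column has low-rank part $0$ and density
$$1-\frac\pi{1-\pi}\sum_{1\le|O|<h}\Lambda_O.$$
This function has mean $1$. By (7) and (8), it takes values in $[2/3,4/3]$. Mixing the two cases, $\mathcal D_\phi$ has density $1+\Psi_\phi$, where
$$\Psi_\phi=\pi\sum_{|O|\ge h}\Lambda_O.$$

*Step 3: the instances are valid.* Condition on a column's low-rank part and on its earlier observed entries. In an active column, and under $\mathcal D_0$, the next entry is altered with probability at most $s/2$. In an inactive column, the probability is at most $\frac{4/3}{2/3}\cdot\frac s2=s$.

Set $\delta^*_{ij}=1$ at altered entries. At unaltered entries, set $\delta^*_{ij}=1$ using a fresh coin whose bias makes the total conditional probability exactly $s$. Then $\delta^*$ has independent Bernoulli$(s)$ entries and is independent of $L^*$.

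For $n\ge m$, there are at least $\pi n/2\ge r^2$ active columns with probability $1-o(1)$. By Lemma 6, with probability $1-o(1)$ the matrix $L^*$ is nonzero and has rank at most $r$. Its projectors have diagonals at most $1/r=k/m$ and $4r/(\pi n)=k/n$.

*Step 4: correlations.* Let $\phi,\phi'$ be independent uniform injections whose images share $Z$ rows. Orthogonality and (8) give
$$|\langle\Psi_\phi,\Psi_{\phi'}\rangle|\le\pi^2a^2(1+\kappa)^Z.$$
Since $\mathbb E\binom Ze\le(w^2/m)^e/e!$, we have $\mathbb Eu^Z\le\exp(uw^2/m)$ for $u\ge1$. Take $u=(1+\kappa)^q=m^{o(1)}$ and use (7). For every fixed $q$ and large $m$,
$$\mathbb E|\langle\Psi_\phi,\Psi_{\phi'}\rangle|^q\le2(\tau/r)^{2q}.\tag{9}$$

*Step 5: part (a).* For $|f|\le1$ and even $q$, Cauchy–Schwarz and (9) give
$$\mathbb E_\phi\langle f,\Psi_\phi\rangle^q=\langle f^{\otimes q},\mathbb E_\phi\Psi_\phi^{\otimes q}\rangle\le\big(\mathbb E\langle\Psi_\phi,\Psi_{\phi'}\rangle^q\big)^{1/2}\le2(\tau/r)^q.$$
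By Markov's inequality, $\mathbb E_{\mathcal D_0}f$ is a valid answer under $\mathcal D_\phi$ for all but a $2r^{-q}$ fraction of $\phi$. Give this answer whenever it is valid.

Fix the protocol's random bits. With $T$ queries, its run under $\mathcal D_\phi$ differs from its run under $\mathcal D_0$ for at most a $2Tr^{-q}$ fraction of $\phi$. Success probability $2/3$ therefore requires $T\ge r^q/6$. Since $q$ can be any fixed even integer, $T=m^{\omega(1)}$.

*Step 6: part (b).* The likelihood ratio of $n$ columns is $\mathbb E_\phi\prod_j(1+\Psi_\phi(M_j))$. Project it onto the mean-zero statistics of degree $q$. By orthogonality across sets of columns and by (9), the squared norm of the projection is
$$\sum_{e=1}^q\binom ne\,\mathbb E\langle\Psi_\phi,\Psi_{\phi'}\rangle^e\le2\sum_{e=1}^q(n\tau^2/r^2)^e=O(r^{-2}).$$
Pairing this projection with $F-\mathbb E_{\mathcal D_0^n}F$ and applying Cauchy–Schwarz proves (b). ∎
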